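# The Price of Computability in Robust PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gourdeau, Lechner and Urner showed that a class can be computably PAC (CPAC) learnable and robustly PAC learnable, yet fail to be robustly CPAC learnable for a decidable perturbation type. We determine how large this failure can be. For every class and every decidable perturbation type, a total computable learner for the realizable setting yields one with robust risk $2\,\mathrm{OPT}+\epsilon$ in the agnostic setting. Hence either the factor 2 is achievable or no finite factor is. The constant 2 is optimal, already for a class of two hypotheses. We then characterize the classes for which it is achievable against every decidable perturbation type, through a variant of the effective VC dimension whose witness can only test membership in the set it labels. In particular, thresholds on one coordinate of $\mathbb N^2$ can fail to be robustly CPAC learnable even improperly, in the realizable setting, and with decidable perturbation sets of size at most two.

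## 1 Introduction

From a statistical point of view, adversarial robustness is no obstacle to learning a VC class. Every such class is robustly learnable against every perturbation type (Montasser et al., 2019), and at the usual rates (Montasser, 2026; Hanneke and Shaeiri, 2026). This changes when learners must be algorithms. Gourdeau et al. (2024) proved that CPAC learnability and robust PAC learnability together do not imply robust CPAC learnability. Their separations concern improper learners in the agnostic setting (their Theorem 15) and proper learners in the realizable setting (their Theorem 16). They also showed that finiteness of a computable robust shattering dimension is necessary but not sufficient. These results leave open how close a computable learner can come to the optimal robust risk, and which property of a class does guarantee robust learning.

We first answer the quantitative question. For any class and any decidable perturbation type, realizable learnability is equivalent to learnability with risk $2\,\mathrm{OPT}+\epsilon$, and to learnability with any finite factor (Theorem 5). The reduction needs no attack oracle, no robust empirical risk minimization (RERM) oracle, and no evaluation of the robust loss. No smaller constant works (Theorem 7), and for recursively enumerable perturbation types no constant works at all (Proposition 8).

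We then turn to the qualitative question. We define the effective VC dimension *along a decidable family of sets*. Its finiteness along every such family is necessary and sufficient for realizable learning, and for factor-2 agnostic learning, against every decidable perturbation type (Theorem 10).

Finally, we consider classes whose instances carry an irrelevant coordinate. For these, a single dimension decides learnability, and a single perturbation type is hardest (Theorem 14). This gives a separation that is both improper and realizable (Corollary 15), and so strengthens both of the separations above.

### 1.1 Related Work

**Computable Learning.** CPAC learning is due to Agarwal et al. (2020) and is characterized by the effective VC dimension (Sterkenburg, 2022; Delle Rose et al., 2023). Related work treats online learning (Hasrati and Ben-David, 2023; Delle Rose et al., 2024) and multiclass learning (Gourdeau et al., 2025). The witnesses used in this literature receive the whole set or tree that they must refute. Ours must label a point without knowing whether further points exist.

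**Robust Learning.** The closest algorithms are those of Montasser et al. (2021). Given a perfect attack oracle, they use the weighted majority algorithm of Littlestone and Warmuth (1994) to obtain $2\,\mathrm{OPT}+\epsilon$ for Littlestone classes, and they analyze a realizable learner through stable compression. With that oracle they can also remove the factor 2. We combine the same two tools, but replace the oracle by a search that continues at prediction time. Our generalization argument belongs to the theory of stable compression (Bousquet et al., 2020; Hanneke and Kontorovich, 2021; Campi and Garatti, 2023). Compression by majority votes follows Moran and Yehudayoff (2016) and Montasser et al. (2019), and the passage to a finite list of candidates follows David et al. (2016) and Hopkins et al. (2022).

## 2 Problem Set-up

**Notation.** The domain is $\mathbb N=\{0,1,\dots\}$, the labels are $0$ and $1$, and $[n]=\{1,\dots,n\}$. We fix a computable bijection $\langle\cdot,\cdot\rangle:\mathbb N^2\to\mathbb N$ that lists pairs in order of their larger coordinate, and we identify tuples with their codes. Ties in majority votes go to $0$. Hypothesis classes are nonempty, and $\mathsf{Lit}$ denotes the Littlestone dimension.

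**Computability.** Let $(T_e)_{e\in\mathbb N}$ enumerate the Turing machines. A *learner* is an algorithm that halts on every sample and returns a program for a total function $\mathbb N\to\{0,1\}$. This is the convention of Delle Rose et al. (2023). Learners may be improper.

**Adversarial robustness.** A *perturbation type* $\mathcal U$ assigns a nonempty set $\mathcal U(x)\subseteq\mathbb N$ to each $x$. It is *decidable*, or *recursively enumerable*, if the relation $z\in\mathcal U(x)$ is. It is *reflexive* if $x\in\mathcal U(x)$ for all $x$. Gourdeau et al. (2024) assume reflexivity. Our algorithms do not need it, and all our counterexamples satisfy it.

A predictor $f$ *fits* $(x,y)$ if $f(z)=y$ for all $z\in\mathcal U(x)$. It fits a sample if it fits every entry, and a sample is *realizable* if some $h\in\mathcal H$ fits it. The robust risk $\mathsf R_{\mathcal U}(f;D)$ is the probability that $f$ does not fit $(x,y)\sim D$, and $\mathsf R_{\mathcal U}(f;S)$ is its empirical version. We write $\mathrm{OPT}=\inf_{h\in\mathcal H}\mathsf R_{\mathcal U}(h;D)$.

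**Definition 1 (Robust CPAC learnability with a factor).** Let $\alpha\ge1$. A class $\mathcal H$ is *$\mathcal U$-robustly CPAC learnable with factor $\alpha$* if there are a learner $\mathcal A$ and a function $m(\cdot,\cdot)\geq 1$ such that, for all $\epsilon,\delta\in(0,1)$, all $D$ and all $n\ge m(\epsilon,\delta)$,
$$\Pr_{S\sim D^n}\big(\mathsf R_{\mathcal U}(\mathcal A(S);D)\le\alpha\,\mathrm{OPT}+\epsilon\big)\ge1-\delta .$$
It is *$\mathcal U$-robustly CPAC learnable in the realizable setting* if this holds for all $D$ with $\mathrm{OPT}=0$.

The case $\alpha=1$ is agnostic robust CPAC learnability.

**Definition 2 (Decodable compression).** Let $\kappa\geq1$ be a computable function. The pair $(\mathcal H,\mathcal U)$ has a *decodable compression scheme of size $\kappa$* if there is a learner $\rho$ with the following property. Every nonempty realizable sample $S$ of length at most $n$ is fit by $\rho(T)$ for some sequence $T$ of at most $\kappa(n)$ entries of $S$, with repetitions allowed.

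The sequence $T$ need not be computable from $S$.

**Useful facts.** We use Hoeffding's inequality, the minimax theorem for finite games, Kleene's recursion theorem, and the following.

**Fact 3 (Vapnik and Chervonenkis, 1971; Assouad, 1983).** (a) For every $d$ there is $c$ with this property. For every set system of VC dimension at most $d$ on a finite set, and every distribution on that set, some sequence of $c$ points has empirical frequencies within $1/8$ of the probabilities of all sets in the system. (b) The dual of a set system of VC dimension at most $d$ has VC dimension less than $2^{d+1}$.

## 3 Warm-up: Aggregating Finitely Many Predictors

Selecting the better of two predictors can be impossible, since their robust losses need not be computable. We therefore combine them. Throughout, $O(\cdot)$ hides absolute constants in risk bounds.

**Proposition 4.** *Let $\mathcal U$ be decidable. There is an algorithm that takes programs for total predictors $g_1,\dots,g_k$, where $k\ge2$, and a sample $S$ of size $n$, and returns a program for a total predictor $f_S$. For every $D$ and $\delta$, with probability at least $1-\delta$ over $S\sim D^n$,*
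$$\mathsf R_{\mathcal U}(f_S;D)\le2\min_{j}\mathsf R_{\mathcal U}(g_j;D)+O\left(\sqrt{\frac{\log k+\log(1/\delta)}{n}}\right).$$

*Proof.* Let $S=((x_i,y_i))_{i\in[n]}$, $L=\lceil\log_2k\rceil$ and $\eta=1/\max\{2,\lceil\sqrt{n/L}\rceil\}$. Initially each $g_j$ has weight 1 and each index $i\in[n]$ is *unused*. For $z=0,1,2,\dots$, perform the following stage.

1. Let $v$ be the weighted majority of $g_1(z),\dots,g_k(z)$.
2. If some unused $i$ has $z\in\mathcal U(x_i)$ and $y_i\ne v$, take the least such $i$ and mark it used. Multiply by $1-\eta$ the weight of every $g_j$ with $g_j(z)\neq y_i$, and return to step 1.
3. Otherwise set $f_S(z)=v$ and end the stage.

Each stage terminates because each index is used at most once. The returned program computes $f_S(z)$ by running stages $0,\dots,z$.

Let $I$ be the set of indices that are ever used. The procedure has two immediate properties:

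- (P1) $f_S$ fits $(x_i,y_i)$ for every $i\notin I$.
- (P2) With $\eta$ fixed, deleting entries whose indices lie outside $I$ does not change $f_S$.

Each update multiplies the total weight by at most $1-\eta/2$. The weight of $g_j$ is reduced at most $L_j=n\,\mathsf R_{\mathcal U}(g_j;S)$ times, because each reduction uses up an example that $g_j$ does not fit. Thus $(1-\eta)^{L_j}\le ke^{-\eta|I|/2}$. Since $-\ln(1-\eta)\le\eta+\eta^2$ for $\eta\le1/2$,
$$|I|\le2L_j+2\eta n+\frac{2\ln k}{\eta}.$$
Apply Hoeffding's inequality to the best $g_j$. With probability at least $1-\delta/2$ we have $|I|\le qn$, where
$$q=2\min_j\mathsf R_{\mathcal U}(g_j;D)+\sqrt{\frac{2\ln(2/\delta)}{n}}+2\eta+\frac{2\ln k}{\eta n}.$$

Put $r=\lceil\sqrt{n\ln(2/\delta)}\rceil$ and $p=q+2r/n$. We may assume $L\le n$, in which case $p$ has the form claimed in the statement. We may also assume $p<1$. Let $E$ be the event that $|I|\le qn$ and $\mathsf R_{\mathcal U}(f_S;D)>p$. It remains to show that $\Pr(E)\le\delta/2$.

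Draw a uniformly random $r$-element set $J\subseteq[n]$, independently of $S$. For each $S\in E$, the probability that $J\cap I=\emptyset$ is at least $(1-q-r/n)^r$. When this happens, (P1) and (P2) show that the predictor built from the entries outside $J$ has risk greater than $p$ and fits all $r$ entries in $J$. Those entries are independent of that predictor, so this has probability at most $(1-p)^r$. Therefore
$$\Pr(E)\le\left(\frac{1-q-2r/n}{1-q-r/n}\right)^r\le\left(1-\frac rn\right)^r\le\frac\delta2 .\qquad\blacksquare$$

## 4 Relating Realizable and Agnostic Robust CPAC Learning

Section 4.1 extends Proposition 4 to all classes that are learnable in the realizable setting. Section 4.2 shows that neither the constant nor the assumption on $\mathcal U$ can be improved.

### 4.1 Realizable learnability implies learnability with factor two

**Theorem 5.** *For every class $\mathcal H$ and every decidable $\mathcal U$, the following are equivalent.*

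1. *$\mathcal H$ is $\mathcal U$-robustly CPAC learnable in the realizable setting.*
2. *$(\mathcal H,\mathcal U)$ has a decodable compression scheme of size $O(\log n)$.*
3. *$\mathcal H$ is $\mathcal U$-robustly CPAC learnable with factor $2$.*
4. *$\mathcal H$ is $\mathcal U$-robustly CPAC learnable with some finite factor.*

*Moreover, let $m=m(1/3,1/2)$ for a learner as in (1). Then there is a learner whose robust risk on $2n\geq4$ examples is, with probability at least $1-\delta$, at most*
$$2\,\mathrm{OPT}+O\left(\sqrt{\frac{m\log^2n+\log(1/\delta)}{n}}\right).$$

*Proof.* The implications $(3)\Rightarrow(4)\Rightarrow(1)$ are immediate.

$(1)\Rightarrow(2)$. Let $\mathcal A$ be the learner. The decoder $\rho$ cuts its input into blocks of length $m$, ignores any remainder, runs $\mathcal A$ on each block and returns the majority vote.

Let $S$ be nonempty and realizable, of length at most $n$. Every distribution $\mu$ on its entries has $\mathrm{OPT}=0$, so some $T\in S^m$ satisfies $\mathsf R_{\mathcal U}(\mathcal A(T);\mu)\le1/3$. By the minimax theorem, there is a distribution over $T\in S^m$ under which each entry of $S$ is fit by $\mathcal A(T)$ with probability at least $2/3$.

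Draw $t=\lfloor18\ln n\rfloor+1$ blocks independently from this distribution. A given entry is fit by at most half of the resulting predictors with probability at most $e^{-t/18}<1/n$. So for some choice of blocks, every entry is fit by a strict majority of the predictors, and hence by their majority vote. This gives $\kappa(n)=O(m\log n)$.

$(2)\Rightarrow(3)$. Split the sample into two halves of size $n$, discarding an example if necessary, and write $\kappa=\kappa(n)$. Form the list $G$ of the predictors $\rho(T)$, where $T$ ranges over all sequences of at most $\kappa$ entries of the first half. This list has length at most $(n+1)^\kappa$. Apply Proposition 4 to $G$ and the second half.

For the analysis, assume $\kappa\le n/2$, as the bound (1) below is trivial otherwise. Fix $h\in\mathcal H$ with risk at most $\mathrm{OPT}+1/n$. Let $\Delta(g)$ be the set of examples that $h$ fits and $g$ does not. For a fixed sequence of indices defining $T$, the probability that $D(\Delta(\rho(T)))>\gamma$ while the first half avoids $\Delta(\rho(T))$ is at most $e^{-\gamma n/2}$. Take
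$$\gamma=\frac{2\big(\kappa\ln(n+1)+\ln(2/\delta)\big)}{n}.$$
By a union bound, with probability at least $1-\delta/2$ this happens for no $T$.

By the compression property, some $g\in G$ fits every entry of the first half that $h$ fits. On the event above, this $g$ has risk at most $\mathrm{OPT}+1/n+\gamma$. Proposition 4, with confidence parameter $\delta/2$, now bounds the final risk by
$$2\,\mathrm{OPT}+O\left(\sqrt{\frac{\kappa(n)\log n+\log(1/\delta)}{n}}\right).\tag{1}$$
This proves (3) and the stated rate. $\blacksquare$

**Remark 6.** In the realizable setting, Gourdeau et al. (2024) also admit *partial* learners, which need only return total predictors on realizable samples. Theorem 5 cannot extend to these, even for $\mathcal U(x)=\{x\}$. Sterkenburg (2022) gives a decidably representable VC class of infinite effective VC dimension. Exhaustive search is a partial learner for it, while the computable No-Free-Lunch theorem excludes every finite factor.

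### 4.2 The factor two and decidability are both needed

The lower bound embeds the ski-rental problem of online algorithms (Karlin et al., 1988) in a diagonalization. The learner must repeatedly give up either one more light example or a single heavy one.

**Theorem 7.** *Suppose $\mathcal H$ contains two computable hypotheses that agree on infinitely many points and disagree on infinitely many points. Then there is a decidable reflexive $\mathcal U$, with every $\mathcal U(x)$ finite, such that $\mathcal H$ is not $\mathcal U$-robustly CPAC learnable with any factor $\alpha<2$.*

*Proof.* Call the two hypotheses $h_0,h_1$. After exchanging their names or the two labels if necessary, both of the decidable sets
$$A=\{x:h_0(x)=h_1(x)=0\},\qquad B=\{x:h_0(x)=0,\ h_1(x)=1\}$$
are infinite. Partition them computably into infinite sets $A_\gamma$ and $B_\gamma$, indexed by triples $\gamma=(e,N,m)$ with $N,m\ge1$.

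Fix $\gamma$. Let $u_1,\dots,u_{2N}$ be the first elements of $A_\gamma$, and let $v$ be the first element of $B_\gamma$. Define
$$D_\gamma(v,1)=\frac13,\qquad D_\gamma(u_j,0)=\frac1{3N}\quad(j\in[2N]),\qquad\delta=\frac1{2N+2}.$$
Start from $\mathcal U(x)=\{x\}$, and run a process with the following rounds $j=1,\dots,2N$.

1. Let $z_j$ be the least element of $B_\gamma$ that exceeds $v$, all earlier $z_l$, and the number of steps the process took before this round. Add $z_j$ to $\mathcal U(v)$ and to $\mathcal U(u_j)$.
2. Run $T_e$ on all samples of size $m$ from the support of $D_\gamma$, and evaluate the returned programs on $z_1,\dots,z_j$. Compute the probability $p_j$, over $S\sim D_\gamma^m$, that the predictor is $1$ on $z_1,\dots,z_{j-1}$ and $0$ on $z_j$.
3. If $p_j>\delta$, stop.

If a computation diverges or returns an invalid value, the process adds nothing further. The type $\mathcal U$ is decidable: a point $z$ can only be added in a round that begins within the first $z$ steps of its process, and step 1 always terminates.

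Suppose $T_e$ is a learner with factor $\alpha<2$. Choose $N$ with $\alpha<2-2/N$, let $\epsilon=1/(3N^2)$ and $m=m(\epsilon,\delta)$, and consider $\gamma=(e,N,m)$. The hypothesis $h_0$ has risk $1/3$. We distinguish two cases.

- *The process stops in step 3 of round $j$.* Then $h_1$ has risk $j/(3N)$, so $\mathrm{OPT}\le\mu:=\min\{j,N\}/(3N)$. With probability greater than $\delta$, the predictor fits none of $(v,1),(u_1,0),\dots,(u_{j-1},0)$. Its risk is then at least $(N+j-1)/(3N)\ge(2-1/N)\mu$.
- *All $p_j$ are at most $\delta$.* With probability at least $1-2N\delta>\delta$, the predictor is $1$ on every $z_j$. Its risk is then at least $2\mu$, where $\mu:=1/3\ge\mathrm{OPT}$.

In both cases $\mu\ge1/(3N)$. So with probability greater than $\delta$, the risk exceeds $\alpha\mu+\mu/N\ge\alpha\,\mathrm{OPT}+\epsilon$, a contradiction. $\blacksquare$

Let $\mathcal H_2=\{h_0,h_1\}$, where $h_0\equiv0$ and $h_1$ is the indicator of the odd numbers. By Proposition 4 and Theorem 7, there is a decidable reflexive $\mathcal U$ for which the best factor for $\mathcal H_2$ is exactly 2. The same class shows that Theorem 5 requires decidability.

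**Proposition 8.** *There is a recursively enumerable reflexive $\mathcal U$ for which $\mathcal H_2$ is properly $\mathcal U$-robustly CPAC learnable in the realizable setting, but is not learnable with any finite factor.*

The proof is in Appendix A.

## 5 Necessary and Sufficient Conditions for Robust CPAC Learning

By Theorem 5, each pair $(\mathcal H,\mathcal U)$ with $\mathcal U$ decidable admits the factor 2 or admits no factor. We now identify the classes for which the first case always occurs.

### 5.1 Witnesses along decidable families

A *decidable family* is a sequence $F=(F_i)_{i\in\mathbb N}$ of subsets of $\mathbb N$ for which the relation $z\in F_i$ is decidable.

**Definition 9 (Effective VC dimension along a family).** A *$k$-witness for $\mathcal H$ along $F$* is a total computable function $w:\mathbb N^2\to\{0,1\}$ such that, whenever $|F_i|>k$, no $h\in\mathcal H$ agrees with $w(i,\cdot)$ on all of $F_i$. We write $c\text{-}\mathsf{VC}_F(\mathcal H)$ for the least $k$ that admits such a witness, or $\infty$ if there is none.

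When $F_i$ is the finite set with binary code $i$, this is the effective VC dimension. For a general family, the witness can list the elements of $F_i$ below $z$, but may be unable to tell whether any lie above $z$.

**Theorem 10.** *For every class $\mathcal H$, the following are equivalent.*

1. *$c\text{-}\mathsf{VC}_F(\mathcal H)<\infty$ for every decidable family $F$.*
2. *For every decidable $\mathcal U$, the class $\mathcal H$ is $\mathcal U$-robustly CPAC learnable in the realizable setting.*
3. *For every decidable $\mathcal U$, the class $\mathcal H$ is $\mathcal U$-robustly CPAC learnable with factor $2$.*

The theorem follows from Theorem 5 and Lemmas 11 and 12 below. Here $\mathcal U$ ranges over all decidable types, reflexive or not. Reflexive types suffice when $\mathcal H$ is *padded*, meaning that $h(\langle u,r\rangle)$ does not depend on $r$ for any $h\in\mathcal H$.

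Given $F$, let $Z_{i,j}$ consist of the $(j+2)$-th smallest element of $F_i$, and let it be empty if there is no such element. For $x=\langle a,\langle i,j\rangle\rangle$, define
$$\mathcal U_F(x)=\{a\}\cup Z_{i,j},\qquad\mathcal U_F^\circ(x)=\{x\}\cup Z_{i,j}.$$
Both types are decidable and have sets of size at most two, and $\mathcal U_F^\circ$ is reflexive.

The next lemma is a sequential form of the computable No-Free-Lunch theorems of Agarwal et al. (2020) and Gourdeau et al. (2024). Its pairs of examples resemble those in the lower bound for local learners of Montasser et al. (2022).

**Lemma 11 (Sequential No-Free-Lunch Theorem).** *Let $F$ be a decidable family. Suppose $\mathcal H$ is robustly CPAC learnable in the realizable setting with respect to $\mathcal U_F$, or is padded and so learnable with respect to $\mathcal U_F^\circ$. Then $c\text{-}\mathsf{VC}_F(\mathcal H)\le2m+1$, where $m=m(1/10,1/10)$.*

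*Proof.* Let $\mathcal A$ be the learner and let $N=2m$. Whenever $\mathrm{OPT}=0$, the expected risk of $\mathcal A$ on $m$ examples is at most $1/5$.

Fix $i$, and write $a_0<a_1<z_1<z_2<\cdots$ for the elements of $F_i$, as far as they exist. Set $w(i,a_0)=0$ and $w(i,a_1)=1$. We will set $w(i,z_j)=b_j$ for $j\le N$, and $w(i,z)=0$ for all other $z$.

For $j\in[N]$ and $y\in\{0,1\}$, define the example
$$e_j^y=\big(\langle a_y,\langle i,j\rangle\rangle,\ y\big).$$
In the padded case, replace $a_y$ here by its first coordinate. These examples are computable from $i,a_0,a_1$. Any predictor that fits $e_j^y$ labels $z_j$ with $y$. Conversely, an $h\in\mathcal H$ with $h(a_0)=0$ and $h(a_1)=1$ fits $e_j^y$ if $h(z_j)=y$ or if $z_j$ does not exist.

For $b\in\{0,1\}^N$ and $J\in[N]^m$, let $S(b,J)$ be the sample obtained from $J$ by replacing each entry $l$ with $e_l^{b_l}$. For uniformly random $J$, put
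$$E_j(b)=\Pr_J\big(j\text{ does not occur in }J\text{ and }\mathcal A(S(b,J))(z_j)\ne b_j\big).$$
If $j$ does not occur in $J$, then $S(b,J)$ does not depend on $b_j$. Hence the average of $E_j(b)$ over the two values of $b_j$ is $\frac12(1-1/N)^m\ge1/4$.

Let $\Phi_0=0$, and let $\Phi_j(b_1,\dots,b_j)$ be the average of $\sum_{l\le j}E_l(b)$ over all values of $b_{j+1},\dots,b_N$. This rational number is computable from $i,a_0,a_1,z_1,\dots,z_j$, with no knowledge of later points. Its average over $b_j$ is at least $\Phi_{j-1}(b_1,\dots,b_{j-1})+1/4$. Choose $b_1,b_2,\dots$ in turn, with $b_j$ maximizing $\Phi_j$ and ties going to $0$. This defines a total computable $w$.

Suppose $|F_i|\ge N+2$ and some $h\in\mathcal H$ agrees with $w(i,\cdot)$ on $F_i$. Then $h$ has risk zero under the uniform distribution on $\{e_j^{b_j}\}_{j\in[N]}$. The expected risk of $\mathcal A$ under this distribution is at least $\Phi_N(b)/N\ge1/4$, a contradiction. $\blacksquare$

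**Lemma 12.** *Suppose $c\text{-}\mathsf{VC}_F(\mathcal H)<\infty$ for every decidable family $F$. Then, for every decidable $\mathcal U$, the pair $(\mathcal H,\mathcal U)$ has a decodable compression scheme of constant size.*

The full proof is in Appendix B, and the idea is as follows. Once the largest instance of the sample is known, only boundedly many perturbations matter, although we cannot tell when the last one has appeared. We build a family $F$ whose witness can be converted into an online predictor on these points. The predictor makes boundedly many mistakes, but gives no predictions for a finite window after each mistake. Inside a window the problem is finite, and the ordinary effective VC dimension suffices.

**Corollary 13.** *Suppose $\mathcal H$ has a total computable online learner that makes at most $d$ mistakes on every increasing sequence of points labelled by a member of $\mathcal H$. Then $c\text{-}\mathsf{VC}_F(\mathcal H)\le d$ for every decidable $F$, and $\mathcal H$ is $\mathcal U$-robustly CPAC learnable with factor $2$ for every decidable $\mathcal U$.*

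*Proof.* Present the elements of $F_i$ in increasing order, and give each the label opposite to the prediction. This defines a $d$-witness. Now apply Theorem 10. $\blacksquare$

For decidable perturbation types and total online learners, this removes both the attack oracle and the margin-class assumption from Proposition 14 of Gourdeau et al. (2024).

### 5.2 A single dimension for padded classes

Let $(\Pi_i)_{i\in\mathbb N}$ enumerate the programs that take no input and print a finite or infinite sequence of numbers. By slowing them down, assume that at step $t$ a program prints at most one number, and that this number is at most $t$. Define
$$F_i^*=\{\langle u,t\rangle:\Pi_i\text{ prints }u\text{ at step }t\},\qquad\mathcal U^*=\mathcal U^\circ_{F^*}.$$
The family $F^*$ is decidable, and the increasing order on $F_i^*$ is the order of printing.

**Theorem 14.** *For every padded class $\mathcal H$, the following are equivalent.*

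1. *$c\text{-}\mathsf{VC}_{F^*}(\mathcal H)<\infty$.*
2. *$\mathcal H$ is $\mathcal U^*$-robustly CPAC learnable in the realizable setting.*
3. *For every decidable $\mathcal U$, the class $\mathcal H$ is $\mathcal U$-robustly CPAC learnable with factor $2$.*

*Moreover, $\mathsf{Lit}(\mathcal H)\le c\text{-}\mathsf{VC}_{F^*}(\mathcal H)$. If $\mathcal H$ has at least three computable members, then the least factor achievable against every decidable reflexive type is exactly $2$ when (1) holds, and no finite factor is achievable otherwise.*

*Proof.* Clearly $(3)\Rightarrow(2)$, and $(2)\Rightarrow(1)$ is Lemma 11.

For $(1)\Rightarrow(3)$, let $F$ be a decidable family. From $i$ we can compute an index $s(i)$ of a program that runs through $F_i$ in increasing order and prints the first coordinate of each element. The $j$-th elements of $F_i$ and $F^*_{s(i)}$ have the same first coordinate, and the latter is computable from $i$ and the former. Since $\mathcal H$ is padded, copying labels turns a $k$-witness along $F^*$ into a $k$-witness along $F$. Theorem 10 now gives (3).

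Next, let $w$ be a $k$-witness along $F^*$, and suppose $\mathcal H$ shatters a Littlestone tree of depth $k+1$. By the recursion theorem, there is a program $\Pi_i$ that descends this tree as follows. It prints the first coordinate of the current node, finds the corresponding element $z$ of $F_i^*$, and follows the edge labelled $w(i,z)$. Then $|F_i^*|=k+1$, and the hypothesis realizing the branch agrees with $w(i,\cdot)$ on $F_i^*$. This contradiction proves the inequality.

Finally, among three distinct functions, some two are not complementary. If they are padded, they agree infinitely often and disagree infinitely often. The last claim thus follows from Theorem 7 and the equivalence. $\blacksquare$

**Corollary 15.** *Let $\mathcal H=\{h_a\}_{a\in\mathbb N}$, where $h_a(\langle u,r\rangle)=\mathbf 1[u\le a]$. Then:*

1. *$\mathcal H$ is properly CPAC learnable and properly $\mathcal U^*$-robustly PAC learnable.*
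2. *$\mathcal U^*$ is decidable and reflexive, and $|\mathcal U^*(x)|\le2$ for all $x$.*
3. *$\mathcal H$ is not $\mathcal U^*$-robustly CPAC learnable in the realizable setting, even by an improper partial learner.*

*Proof.* The class has VC dimension 1 and a computable ERM. Its robust losses on $n$ examples depend on at most $2n$ points, so there are at most $2n+1$ loss patterns. Uniform convergence therefore holds, and RERM learns the class. This proves (1), and (2) holds by construction.

For total learners, (3) follows from Theorem 14, since $\mathsf{Lit}(\mathcal H)=\infty$. Now let $\mathcal A$ be a partial learner. The procedure of Lemma 11, with $N=2m$, then defines a partial computable $w$. The thresholds $h_0,\dots,h_{2^N-1}$ shatter a tree of depth $N$. All of them are $0$ at first coordinate $2^N$ and $1$ at first coordinate $0$. By the recursion theorem, let $\Pi_i$ print $2^N$, then $0$, and then descend this tree according to $w(i,\cdot)$ as above.

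Suppose the computation of $b_j$ is the first to diverge. Then $z_j$ is the last element of $F_i^*$. The new calls to $\mathcal A$ in this computation are on samples $S(b',J)$ in which $b'$ extends $b_1,\dots,b_{j-1}$. Each such sample is fit by one of the above thresholds that realizes the branch $b'_1,\dots,b'_j$. So all these calls return total predictors, and the computation halts after all.

Hence all $N$ labels are produced, and a threshold realizes them. The last paragraph of the proof of Lemma 11 gives a contradiction. $\blacksquare$

Unpadded thresholds on $\mathbb N$ satisfy Corollary 13 with $d=1$. Adding an irrelevant coordinate can thus destroy robust CPAC learnability against all decidable types. The next example shows that CPAC learnability and finite Littlestone dimension together do not imply our condition. It adapts the diagonalization with disjoint supports of Delle Rose et al. (2023).

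**Example 16.** For $i=\langle e,k\rangle$, let $F_i$ consist of up to $k+1$ points $z_j=\langle i,t_j\rangle$. Here $t_1=0$, and if $T_e(i,z_j)$ returns a bit after $s$ steps, then $t_{j+1}=t_j+s+1$. This family is decidable. If all $k+1$ computations return bits, let $h_i$ take these values on $F_i$ and be $0$ elsewhere. Let $\mathcal H$ consist of these functions.

The function $h_{\langle e,k\rangle}$ prevents a total binary-valued $T_e$ from being a $k$-witness, so $c\text{-}\mathsf{VC}_F(\mathcal H)=\infty$. The supports are disjoint, so $\mathsf{Lit}(\mathcal H)\le1$.

The effective VC dimension is also at most 1. Two points that lie in no common $F_i$ cannot be labelled $(1,1)$. For $z_j,z_l\in F_i$ with $j<l$, the bit $b=T_e(i,z_j)$ is defined, and the labelling $(1-b,1)$ is impossible.

These properties pass to the padded class $\{\langle u,r\rangle\mapsto h(u):h\in\mathcal H\}$, with the family $\{\langle z,0\rangle:z\in F_i\}$. By Theorems 10 and 14, that class is not $\mathcal U^*$-robustly CPAC learnable in the realizable setting.

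## 6 Conclusion

For decidable perturbation types, the worst-case cost of passing from realizable to agnostic computable learning is exactly a factor of two. The classes that achieve this factor against every decidable type are those with finite effective VC dimension along every decidable family.

Two questions are not settled here. We do not characterize the individual pairs $(\mathcal H,\mathcal U)$ that admit a factor below 2. Also, Theorem 7 uses the high-confidence requirement of PAC learning, so it does not determine the best factor for the expected robust risk.

## Appendix A. Proofs from Section 4

*Proof of Proposition 8.* Consider the learner that returns $h_1$ if some label in the sample is $1$, and returns $h_0$ otherwise. If $h_0$ has risk zero, the learner returns $h_0$. If $h_1$ has risk zero, the output has risk above $\epsilon$ only when the label $1$ has probability above $\epsilon$ and is not observed. This has probability at most $e^{-\epsilon n}$. So the learner succeeds in the realizable setting for every $\mathcal U$.

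For $\gamma=(e,N,m)$ with $N\ge2$, put $u=2\gamma$ and $v=2\gamma+1$. Let $D_\gamma(v,1)=1/N$ and $D_\gamma(u,0)=1-1/N$. Start from $\mathcal U(x)=\{x\}$. Run $T_e$ on all samples of size $m$ from the support of $D_\gamma$, and evaluate the returned programs at $v$. If all computations halt and the value $1$ has probability greater than $1/2$, enumerate $v$ into $\mathcal U(u)$.

Suppose $T_e$ is a learner with factor $\alpha$. Take $N>\alpha+2$, $\epsilon=1/(2N)$ and $m=m(\epsilon,1/3)$.

If $v$ is not enumerated, then $h_1$ has risk zero, while the learner has risk at least $1/N>\epsilon$ with probability at least $1/2$. If $v$ is enumerated, then $h_0$ has risk $1/N$, while the learner has risk at least $1-1/N>\alpha/N+\epsilon$ with probability greater than $1/2$. Both cases contradict the guarantee. $\blacksquare$

## Appendix B. Proofs from Section 5

### B.1 Compression on a finite window

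For a finite set $W$, say that $g$ fits $(x,y)$ *on $W$* if $g=y$ on $\mathcal U(x)\cap W$. Given $G\subseteq\{0,1\}^W$ and a sample $T$, let $g_T$ be the lexicographically first member of $G$ that fits $T$ on $W$, or the zero function if there is none. The next lemma is the compression argument of Montasser et al. (2019), which builds on Moran and Yehudayoff (2016), in the form we need.

**Lemma 17.** *For every $d$ there is $c$ with the following property. Suppose $G\subseteq\{0,1\}^W$ has VC dimension at most $d$, and some member of $G$ fits the nonempty sample $S$ on $W$. Then there are $S_1,\dots,S_c\in S^c$ such that the majority vote of $g_{S_1},\dots,g_{S_c}$ fits $S$ on $W$.*

*Proof.* Take $c$ from Fact 3(a) for dimension $2^{d+1}$. Let
$$S^+=\{(z,y):(x,y)\in S,\ z\in\mathcal U(x)\cap W\},$$
which we may assume is nonempty. The error sets of the members of $G$ form a set system on $S^+$ of VC dimension at most $d$.

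Let $\mu$ be a distribution on $S^+$. By Fact 3(a), there are $c$ points of $S^+$ such that every $g\in G$ that is correct on them has $\mu$-error at most $1/8$. Let $T\in S^c$ list examples from which these points arise. Then $g_T$ has $\mu$-error at most $1/8$.

By the minimax theorem, there is a distribution over $T\in S^c$ under which $g_T$ errs on each point of $S^+$ with probability at most $1/8$. By Fact 3(b), the sets $\{T:g_T(z)=1\}$, for $z\in W$, have VC dimension less than $2^{d+1}$. A second use of Fact 3(a) gives $S_1,\dots,S_c$ such that at most a quarter of the $g_{S_l}$ err on any given point of $S^+$. $\blacksquare$

### B.2 Proof of Lemma 12

Fix a decidable $\mathcal U$.

**Finite windows.** Apply the hypothesis to the family of all finite sets, indexed by their binary codes, to obtain a $d$-witness for some $d$. For finite $W$, let $G_W$ consist of the labellings of $W$ that differ from this witness on every $(d+1)$-element subset of $W$. Then $G_W$ is computable from $W$, contains the restrictions of all $h\in\mathcal H$, and has VC dimension at most $d$. Let $c$ be given by Lemma 17.

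**Representatives.** For $M\in\mathbb N$, the *$M$-type* of $z$ is the set $\{x\le M:z\in\mathcal U(x)\}$. Call $z$ a *representative* if it is the least point of its $M$-type. There are at most $K=2^{M+1}$ representatives, which we denote by $r_1<r_2<\cdots$. Given $M$, $a$ and $z$, we can decide whether $z=r_a$.

**The family $F$.** To each triple $\gamma=(e,k,M)$, assign the indices $\langle\gamma,p\rangle$ with $p<(2K)^{k+1}$. For unassigned indices $i$, let $F_i=\emptyset$.

Fix $\gamma$. We define certain sequences $s$ over $[K]$, of length at most $k+1$, to be *states*. Each state has a time $t_s$ and a set $P_s$ of $(2K)^{k+1-|s|}$ indices. The empty sequence is a state, with time $-1$ and with all the indices assigned to $\gamma$.

Let $s$ be a state with $|s|\le k$. Split $P_s$ into $K$ consecutive blocks $Q_{s,1},\dots,Q_{s,K}$ of equal size. For every $a$ such that $r_a$ exists and $r_a>t_s$, do the following.

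1. Put $r_a$ into $F_i$ for every $i\in Q_{s,a}$.
2. If $T_e(i,r_a)$ returns a bit for every $i\in Q_{s,a}$, declare the extended sequence $sa$ to be a state. Let $b_{sa}$ be the majority of these bits, and let $P_{sa}$ consist of the first $|Q_{s,a}|/2$ indices that return $b_{sa}$. Let $t_{sa}$ be $r_a$ plus the total running time of these computations.

The family $F$ is decidable. Indeed, $z\in F_i$ holds exactly when $z=r_a$ and $i\in Q_{s,a}$, for some $a$ and some state $s$ with $|s|\le k$ and $t_s<z$. Times increase along extensions. So the states with $t_s<z$ can be listed level by level, using only representatives below $z$ and computations of fewer than $z$ steps.

By hypothesis, for some $k$ there is a $k$-witness $w$ along $F$. From now on fix this $k$ and an index $e$ of $w$, and consider only the triples $(e,k,M)$. Since $w$ is total, $sa$ is a state whenever $s$ is a state, $|s|\le k$ and $r_a>t_s$. In that case $P_{sa}$, $b_{sa}$ and $t_{sa}$ can be computed.

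We claim that for every $M$ and every state $s=(a_1,\dots,a_{k+1})$,
$$\text{no }h\in\mathcal H\text{ satisfies }h(r_{a_j})=b_{(a_1,\dots,a_j)}\text{ for all }j\in[k+1].\tag{2}$$
To see this, let $i$ be the unique index in $P_s$. Blocks at the same level are disjoint, so the blocks containing $i$ are exactly those along $s$. Hence $F_i=\{r_{a_1}<\dots<r_{a_{k+1}}\}$, and $w(i,r_{a_j})=b_{(a_1,\dots,a_j)}$ for every $j$. The claim follows because $w$ is a $k$-witness.

**The decoder.** A *record* consists of one example, called its *trigger*, followed by $c$ samples $S_1,\dots,S_c$ of length $c$. The decoder $\rho$ reads its input as one example, whose instance it calls $M$, followed by $l\le k$ records. On inputs of any other length it returns the zero function.

The returned predictor starts in the empty state $s$ and processes $z=0,1,2,\dots$ in order. If $z$ is not a representative, it receives the label of the representative of its type. If $z$ is a representative with $z\le t_s$, it has already been labelled. Otherwise $z=r_a>t_s$, and there are two cases.

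- Suppose $|s|<l$, and the trigger $(x,y)$ of record $|s|+1$ satisfies $r_a\in\mathcal U(x)$ and $y=b_{sa}$. Let $W$ be the set of representatives in $[r_a,t_{sa}]$. Label $W$ by the majority vote of $g_{S_1},\dots,g_{S_c}$, using $G=G_W$ and the samples of this record. Then move to state $sa$.
- Otherwise, give $r_a$ the *default label* $1-b_{sa}$ and stay in state $s$.

Since $|s|\le l\le k$ throughout, every step is defined and terminates. Thus $\rho$ returns a total computable predictor on every input.

**Correctness.** Let $h\in\mathcal H$ fit a nonempty sample $S$. Begin the compressed sequence with an entry of $S$ whose instance $M$ is largest. Starting from the empty state, choose records as follows.

In state $s$, let $r_a>t_s$ be the least representative for which some $(x,y)\in S$ satisfies $r_a\in\mathcal U(x)$ and $y=b_{sa}$. If there is none, stop. Otherwise take such an $(x,y)$ as the next trigger. Let $W$ be the set of representatives in $[r_a,t_{sa}]$. Complete the record with the samples that Lemma 17 provides for $S$ and $G_W$, and move to state $sa$. The lemma applies because the restriction of $h$ to $W$ lies in $G_W$.

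At each move, $h(r_a)=y=b_{sa}$. By (2), there are at most $k$ moves. The compressed sequence therefore has length at most $1+k(1+c^2)$.

On this sequence the decoder makes exactly the same moves. Each trigger meets its condition at the chosen $r_a$, and by minimality it meets it at no earlier representative above $t_s$.

Now let $(x,y)\in S$, and let $r_a\in\mathcal U(x)$ be a representative. If $r_a$ lies in one of the windows, its label is $y$ by Lemma 17. Otherwise it receives a default label in some state $s$. The choice of the next move, or the stopping condition, then implies $y\ne b_{sa}$, so its label is $1-b_{sa}=y$.

Finally, since $x\le M$, every $z\in\mathcal U(x)$ has its representative in $\mathcal U(x)$, and so receives the label $y$. Hence the decoded predictor fits $S$. $\blacksquare$
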